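\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A Short Completeness Proof for Semi-Honest\\
Two-Party Computation with Finite Primitives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two semi-honest parties joined only by a noiseless link cannot evaluate every
function with information-theoretic security. They can if they also have a
suitable two-way channel, called a complete primitive. Maji, Prabhakaran, and
Rosulek determined which finite primitives are complete. Wang, Ishwar, and Rane
expressed the criterion through common information and showed that incomplete
primitives, even in combination, do not help with secure sampling. We give a
short proof of these results in the same setting: finite alphabets, arbitrarily
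small error and leakage, and no constraint on efficiency. The converse follows
from a matrix property that is preserved by entrywise products. Achievability
follows from one explicit protocol, which needs no coding theorem, no privacy
amplification, and no appeal to the completeness of oblivious transfer.
\end{abstract}

\section{Introduction}

In secure two-party computation, Alice and Bob each hold an input and want
outputs drawn according to a prescribed, possibly randomized, function of the
two inputs. Neither should learn more than his or her own input and output
reveal. Throughout, the parties are semi-honest (they follow the protocol) and
computationally unbounded, and functions have finite alphabets. The parties may
talk freely and may use \emph{primitives}, which are finite memoryless channels
with an input and an output at each end. A primitive is \emph{complete} if it
lets them compute every function with arbitrarily small error and leakage.

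Oblivious transfer (OT) is complete~\cite{GV87,Kilian88}, and reductions of OT
established the completeness of many noisy channels and
sources~\cite{CK88,CMW04,NW08,AC13}. Kilian~\cite{Kilian00} settled the case of
primitives with a single or a shared output, and Maji, Prabhakaran, and
Rosulek~\cite{MPR12} built on his results to treat all primitives. The work
closest to ours is that of Wang, Ishwar, and Rane~\cite{WIR14}, whose
formulation of the theorem we follow. They develop nine lemmas on common
information, mostly for the converse, including a continuity theorem. They
sketch achievability as a chain of reductions, through an erasure source to
OT~\cite{NW08} and from OT to circuit evaluation~\cite{Kilian88}. The standard
constructions of OT from a general noisy resource in turn use erasure
emulation, information reconciliation, and privacy amplification
(see~\cite{AC13,SWY24}).

Our contribution is a shorter proof of the whole theorem of~\cite{WIR14}, with
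both directions given in full. For the converse, the distribution of the
parties' views is an entrywise product of matrices, one for each round, and the
property that prevents completeness survives such products. Resampling Bob's
view once then reduces the passage to zero error and leakage to compactness of
a fixed simplex. For achievability, the parties repeat an experiment until
Alice's observations spell out the graph of a function and Bob's spell out a
single point. A two-case calculation shows that the point almost always lies on
the graph, and three padded messages finish the computation. No composition
theorem is needed. The price is efficiency: the protocol uses the primitive a
very large number of times.

Several ingredients are borrowed. The $2\times2$ submatrix behind completeness
is familiar from~\cite{Kilian00,MPR12,AC13}. Proving the converse through
sampling, by showing that the views stay trivial, is the plan of~\cite{WIR14},
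which draws on the monotones of~\cite{WW08}. Resampling is the copy technique of
Zhang and Yeung~\cite{ZY98}; it is applied to approximate Markov conditions like
ours in~\cite{WL23}. Our acceptance rule extends the two-letter symmetrization
of~\cite{CK88,AC13}, and conditioning on acceptance is also the basis of the
reductions in~\cite{NPP20,IKNZ23}. The final messages combine precomputed
OT~\cite{Beaver95}, evaluation by table lookup~\cite{WI09,IKMOP13}, and the
standard devices of sharing a seed and masking an output~\cite{Goldreich04}.
These are credits for ideas. The only outside result we use, beyond basic
properties of mutual information, is that the minimum defining Wyner's common
information is attained.

\section{Problem Formulation}\label{sec:model}

We use the model and definitions of~\cite{WIR14}.

\subsection{Secure Two-Party Computation Protocols}

The target is a channel $P_{X,Y|Q,T}$ on finite alphabets, where $Q,X$ are
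Alice's input and output and $T,Y$ are Bob's. A primitive is likewise a channel
$P_{U,V|A,B}$ on finite alphabets, with $A,U$ on Alice's side and $B,V$ on
Bob's.

A protocol has a fixed but arbitrary number $n$ of rounds. The \emph{views} of
Alice and Bob begin as $(R_0,S_0)=(Q,T)$. Round $i$ extends them from
$(r_{i-1},s_{i-1})$ to $r_i=(r_{i-1},u)$ and $s_i=(s_{i-1},v)$ with a
conditional probability $\kappa_i(r_i,s_i)$ of one of three forms. Here
$\alpha,\beta$ are deterministic maps that may depend on the round.
\begin{itemize}
\item (Local computation) Each party draws a private variable:
\[
\kappa_i=P(u|r_{i-1})\,P(v|s_{i-1}).
\]
\item (Message passing) Alice sends $\alpha(r_{i-1})$ and Bob sends
$\beta(s_{i-1})$:
\[
\kappa_i=\mathbf{1}\{(\alpha(r_{i-1}),u)=(v,\beta(s_{i-1}))\}.
\]
\item (Primitive usage) For one of the available primitives,
\[
\kappa_i=P_{U,V|A,B}(u,v\,|\,\alpha(r_{i-1}),\beta(s_{i-1})).
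\]
\end{itemize}
As is implicit in~\cite{WIR14}, the private variables are discrete. The outputs
are functions $\hat X=\phi(R_n)$ and $\hat Y=\psi(S_n)$ of the final views.

\subsection{Security Definitions}

A protocol is \emph{$(\epsilon,\delta)$-secure} if, for every input
distribution $P_{Q,T}$, the variational distance between
$P_{\hat X,\hat Y|Q,T}P_{Q,T}$ and $P_{X,Y|Q,T}P_{Q,T}$ is at most $\epsilon$,
and the leakage obeys
\begin{equation}\label{eq:leak}
I(R_n;\hat Y,T|\hat X,Q)+I(S_n;\hat X,Q|\hat Y,T)\le\delta .
\end{equation}
A function is \emph{securely computable} from a set of primitives if such a
protocol exists for all $\epsilon,\delta>0$. A primitive is \emph{complete} if
every function is securely computable from it, and \emph{incomplete} otherwise.

\subsection{Secure Two-Party Sampling}

When $Q$ and $T$ are constants, the target is a distribution $P_{X,Y}$ and we
speak of \emph{secure sampling}. A distribution is \emph{trivial} if it can be
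securely sampled with no primitives. A set of primitives is \emph{useless for
sampling} if every distribution that can be securely sampled from it is
trivial.

\section{Characterization Results}

\subsection{Preliminaries}

For a pair $(X,Y)$ on finite alphabets, Wyner's common information is
\[
C(X;Y)=\min\{I(X,Y;Z): I(X;Y|Z)=0\},
\]
and some $Z$ with a finite alphabet attains the minimum~\cite{Wyner75}.

Borrowing a word from~\cite{MPR12}, call a nonnegative matrix \emph{simple} if
any two rows that are both positive in some column are proportional. We regard
$P_{X,Y}$ as a matrix with rows $x$ and columns $y$, and a primitive
$P_{U,V|A,B}$ as a matrix with rows $(a,u)$ and columns $(b,v)$.

\subsection{Main Results}

\begin{thm}[\cite{MPR12,WIR14}]\label{thm:main}
In the semi-honest, finite-alphabet model of Section~\ref{sec:model}, a
primitive $P_{U,V|A,B}$ is complete exactly when
\begin{equation}\label{eq:criterion}
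C(A,U;B,V)>I(A,U;B,V)
\end{equation}
for independent uniform inputs $A$ and $B$. Moreover, every set of incomplete
primitives is useless for sampling.
\end{thm}

The proof also identifies the trivial distributions, and so yields the zero-one
law for sampling.

\begin{cor}[\cite{WIR14}]\label{cor:sampling}
In the same model, a set of primitives with a complete member can securely
sample every distribution. Any other set can securely sample exactly the
distributions with $C(X;Y)=I(X;Y)$.
\end{cor}

\section{Properties of Common Information}

We need one lemma, whose equivalences are classical
(see~\cite{AK74,Csirmaz23}). The three quantities in its second condition are
the coordinates of the tension region of~\cite{PP14}. A \emph{copy of $Y$ given
$X$} is a variable $Z$ with
\[
P_{X,Y,Z}(x,y,z)=P_X(x)P_{Y|X}(y|x)P_{Y|X}(z|x).
\]
This distribution is symmetric in $Y$ and $Z$.

\begin{lem}\label{lem:simple}
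For $(X,Y)$ on finite alphabets, $C(X;Y)\ge I(X;Y)$, and these conditions are
equivalent:
\begin{enumerate}
\item $C(X;Y)=I(X;Y)$;
\item some finite-valued $Z$ satisfies
\begin{equation}\label{eq:three}
I(X;Y|Z)=I(X;Z|Y)=I(Y;Z|X)=0;
\end{equation}
\item $P_{X,Y}$ is simple.
\end{enumerate}
If $P_{X,Y}$ is simple, even on countable alphabets, then \eqref{eq:three}
holds when $Z$ is a copy of $Y$ given $X$.
\end{lem}

\begin{IEEEproof}
When $I(X;Y|Z)=0$, the chain rule gives
\[
I(X,Y;Z)=I(X;Y)+I(X;Z|Y)+I(Y;Z|X).
\]
This proves the inequality and the equivalence of 1) and 2).

Assume 2). If rows $x,x'$ are both positive in column $y$, then
$I(X;Z|Y)=I(Y;Z|X)=0$ gives $P_{Z|X=x}=P_{Z|Y=y}=P_{Z|X=x'}$. Since
$I(X;Y|Z)=0$, it follows that $P_{Y|X=x}=P_{Y|X=x'}$, which is 3).

Assume 3), and let $Z$ be a copy of $Y$ given $X$, so that $I(Y;Z|X)=0$. The
distribution $P_{Y|X=x,Z=z}=P_{Y|X=x}$ is the same for all rows $x$ that are
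positive in column $z$. Hence $I(X;Y|Z)=0$, and $I(X;Z|Y)=0$ by symmetry.
\end{IEEEproof}

With uniform inputs, the distribution of $((A,U),(B,V))$ is a constant multiple
of the matrix of the primitive. Thus \eqref{eq:criterion} says that \emph{the
primitive is not simple}.

\section{Proof of Theorem~\ref{thm:main}}

We show that any set of simple primitives is useless for sampling, that simple
primitives are incomplete, and that all other primitives are complete. These
statements give both assertions of the theorem.

\subsection{Converse Result}

\begin{lem}\label{lem:views}
If a sampling protocol uses only simple primitives, then $P_{R_n,S_n}$ is
simple.
\end{lem}

\begin{IEEEproof}
If $p$ is simple, then so is the \emph{pullback}
$(r,s)\mapsto p(\sigma(r),\tau(s))$, for any maps $\sigma,\tau$. An entrywise
product of simple matrices is also simple: two rows that share a positive
column in the product do so in every factor, and are therefore proportional in
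every factor.

Let $r$ and $s$ range over the possible final views of Alice and of Bob, and let
$r_i,s_i$ be their prefixes after round $i$. The initial views are constant, so
\[
P_{R_n,S_n}(r,s)=\prod_{i=1}^n\kappa_i(r_i,s_i).
\]
As a matrix in $(r,s)$, each factor has rank one (local computation), is a
pullback of an identity matrix (message passing), or is a pullback of a simple
primitive. Every factor is thus simple.
\end{IEEEproof}

Suppose that $P_{X,Y}$ can be securely sampled from a set of simple primitives.
Take an $(\epsilon,\delta)$-secure protocol with final views $(R,S)$. Let $S'$
be a copy of $S$ given $R$, and put $\hat Z=\psi(S')$. By
Lemmas~\ref{lem:simple} and~\ref{lem:views}, $I(S;S'|R)=I(R;S'|S)=0$. Hence
$I(\hat Y;\hat Z|R)=I(\hat X;\hat Z|S)=0$, and the chain rule and
\eqref{eq:leak} give
\begin{align*}
I(\hat Y;\hat Z|\hat X)&\le I(\hat Y;R,\hat Z|\hat X)
   =I(\hat Y;R|\hat X)\le\delta,\\
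I(\hat X;\hat Z|\hat Y)&\le I(\hat X;S,\hat Z|\hat Y)
   =I(\hat X;S|\hat Y)\le\delta.
\end{align*}
By the symmetry between $S$ and $S'$, also
$I(\hat X;\hat Y|\hat Z)=I(\hat X;\hat Z|\hat Y)\le\delta$.

However long the protocol is, $(\hat X,\hat Y,\hat Z)$ takes values in the fixed
finite set $\mathcal X\times\mathcal Y\times\mathcal Y$. Let
$\epsilon,\delta\to0$ and pass to a convergent subsequence of the distributions
of these triples. The limit has marginal $P_{X,Y}$, and it satisfies
\eqref{eq:three} because entropy on a finite set is continuous. So $P_{X,Y}$
meets the conditions of Lemma~\ref{lem:simple}.

Every such distribution is trivial, as observed in~\cite{WI11}. Alice draws $Z$
as in \eqref{eq:three} and sends it to Bob, and they draw their outputs from
$P_{X|Z}$ and $P_{Y|Z}$. The outputs have distribution $P_{X,Y}$, and the
leakage is $I(Z;Y|X)+I(Z;X|Y)=0$.

A set of simple primitives therefore samples exactly the distributions with
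$C(X;Y)=I(X;Y)$, and is useless. In particular, a simple primitive is
incomplete, since it cannot securely sample the uniform distribution on
$\{(0,0),(0,1),(1,0)\}$, which is not simple.

\subsection{Achievability Result}

Fix a primitive that is not simple. The parties always use it with fresh
independent uniform inputs, so that in each use Alice observes a symbol $(A,U)$
and Bob a symbol $(B,V)$. The joint distribution $p$ of these symbols has two
non-proportional rows, which we name $0$ and $1$, that are both positive in some
column, named $0$. Some other column, named $1$, then has
$p_{00}p_{11}\ne p_{01}p_{10}$. After exchanging the two rows if necessary,
\[
p_{00},\,p_{10},\,p_{11}>0,\qquad
\theta:=\frac{p_{01}p_{10}}{p_{00}p_{11}}<1 .
\]

Let $\mathcal J$ be a finite set, $\mathcal G$ a finite abelian group, and
$k\ge1$. In a \emph{trial}, the parties use the primitive $k$ times for each
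cell of the grid $\mathcal J\times\mathcal G$. A party \emph{sees} a set of
cells if it observes its symbol $1$ in every use belonging to those cells, and
its symbol $0$ in every other use. Alice accepts the trial if she sees the graph
of a function $F:\mathcal J\to\mathcal G$. Bob accepts if he sees a single cell
$(J,G)$. Note that $F$ and $(J,G)$ then specify all of their respective
observations in the trial.

\begin{lem}\label{lem:trial}
Both parties accept with some probability $\rho>0$. Given that they do, $F$,
$J$, and $N:=G-F(J)$ are mutually independent, $F$ and $J$ are uniform, and
$\Pr[N\ne0]\le|\mathcal G|\theta^k$.
\end{lem}

\begin{IEEEproof}
Every graph has $|\mathcal J|$ cells. So the probability that Alice sees the
graph of $f$ while Bob sees the empty set is
\[
c=p_{10}^{\,k|\mathcal J|}\,p_{00}^{\,k|\mathcal J|(|\mathcal G|-1)}>0,
\]
whatever $f$ is. Now change Bob's $k$ symbols in cell $(j,g)$ from $0$ to $1$.
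The probability that Alice sees the graph of $f$ while Bob sees this cell is
\[
\begin{cases}
c\,(p_{11}/p_{10})^k & \text{if } g=f(j),\\
c\,(p_{01}/p_{00})^k & \text{if } g\ne f(j).
\end{cases}
\]
The first value is positive and the second is $\theta^k$ times the first. In the
coordinates $(f,j,g-f(j))$, the probability depends only on the last coordinate.
All the claims follow.
\end{IEEEproof}

Now let $P_{X,Y|Q,T}$ be any target. Identify each of
$\mathcal T,\mathcal X,\mathcal Y$ with a cyclic group and, for an integer
$\ell\ge1$, set
\[
\mathcal J=\mathcal T\times\mathbb Z_\ell,\qquad
\mathcal G=\mathcal X\times\mathcal Y .
\]
Choose $h:\mathcal Q\times\mathcal T\times\mathbb Z_\ell\to\mathcal G$ so that,
for all $q,t$ and uniform $W$, the distribution of $h(q,t,W)$ is within
variational distance $|\mathcal G|/\ell$ of $P_{X,Y|Q=q,T=t}$. To do so, round
each probability down to a multiple of $1/\ell$ and assign the leftover mass
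arbitrarily. The protocol is as follows.

\begin{enumerate}
\item The parties run $m$ trials and announce which ones they accept. Let $E=1$
if some trial is accepted by both, and $E=0$ otherwise. If $E=0$, all later
messages and both outputs are constants. If $E=1$, the first such trial gives
Alice $F$ and gives Bob $J=(J_1,J_2)$ and $G$.
\item Bob sends $D=T-J_1$.
\item Alice draws independent uniform $K\in\mathcal X$ and
$L\in\mathbb Z_\ell$. For every $j=(j_1,j_2)\in\mathcal J$, she sends
\begin{equation}\label{eq:table}
M(j)=h(Q,\,j_1+D,\,j_2+L)+(K,0)-F(j).
\end{equation}
\item Bob computes $(X',\hat Y)=M(J)+G$, outputs $\hat Y$, and sends $X'$. Alice
outputs $\hat X=X'-K$.
\end{enumerate}

Fix any $P_{Q,T}$. Step 1 does not involve the inputs, and
$\Pr[E=0]=(1-\rho)^m$. Condition for now on $E=1$. Let $\Gamma$ consist of the
announcements and both parties' observations in the unused trials. Given the
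announcements, the trials are still independent, and the selected one has the
distribution in Lemma~\ref{lem:trial}. Hence
\[
\Gamma,\quad (Q,T),\quad N,\quad F,\quad J_1,\quad J_2,\quad K,\quad L
\]
are mutually independent, and the last five are uniform.

\emph{Correctness.} Put $W=J_2+L$, which is uniform and independent of the
inputs. By \eqref{eq:table},
\begin{equation}\label{eq:output}
(\hat X,\hat Y)=h(Q,T,W)+N .
\end{equation}
Adding the contributions of rounding, of $N\neq0$, and of $E=0$, the overall
variational error is at most
\begin{equation}\label{eq:error}
|\mathcal G|/\ell+|\mathcal G|\theta^k+(1-\rho)^m .
\end{equation}

\emph{Privacy.} Still given $E=1$, define
\[
\Pi_A=(F,K,D,L),\qquad \Pi_B=(M,X',J_1,J_2).
\]
Alice's view is a function of $(Q,\hat X,\Gamma,\Pi_A)$, since $X'=\hat X+K$.
Bob's view is a function of $(T,\hat Y,\Gamma,\Pi_B)$, since
$G=(X',\hat Y)-M(J)$.

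Fix the values of $\Gamma,Q,T,N$. The three tuples
\[
(F,K,J_1,J_2,L),\qquad(\Pi_A,W),\qquad(\Pi_B,W)
\]
all lie in
$\mathcal G^{\mathcal J}\times\mathcal X\times\mathcal T\times\mathbb Z_\ell^2$.
The first is uniform and determines the other two. Each of those also determines
the first:
\begin{itemize}
\item From $(\Pi_A,W)$, recover $J_1=T-D$ and $J_2=W-L$.
\item From $(\Pi_B,W)$, recover $L=W-J_2$ and $D=T-J_1$, then $K=X'-\hat X$
using \eqref{eq:output}, and then $F$ using \eqref{eq:table}.
\end{itemize}
So both are uniform, whatever values were fixed. It follows that each of
$(\Gamma,\Pi_A)$ and $(\Gamma,\Pi_B)$ is independent of $(Q,T,N,W)$, and hence,
by \eqref{eq:output}, of $(Q,T,\hat X,\hat Y)$. Both terms of \eqref{eq:leak}
therefore vanish given $E=1$.

They also vanish given $E=0$, because the outputs are then constant and each
view consists of the party's input and data independent of $(Q,T)$. Without
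conditioning, we thus have
\begin{align*}
I(R_n;\hat Y,T|\hat X,Q)&\le H(E)+I(R_n;\hat Y,T|\hat X,Q,E)\\
&=H(E),
\end{align*}
and likewise for Bob. The leakage is at most $2H(E)$.

Neither this bound nor \eqref{eq:error} depends on $P_{Q,T}$. Both become
arbitrarily small if we choose first $\ell$ and $k$, and then $m$, large enough.
The primitive is therefore complete, which finishes the proof of
Theorem~\ref{thm:main} and Corollary~\ref{cor:sampling}. \hfill$\blacksquare$

The sketch in~\cite{WIR14} also remarks on achieving $\delta=0$. That is not
part of the theorem, and we do not claim it in the model above. Our protocol
does have zero leakage if both parties may output a separate abort symbol when
$E=0$, since each output then determines $E$.

\begin{thebibliography}{99}

\bibitem{GV87}
O.~Goldreich and R.~Vainish, ``How to solve any protocol problem: An efficiency
improvement,'' in \emph{CRYPTO '87}, LNCS 293, 1988, pp.~73--86.

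\bibitem{Kilian88}
J.~Kilian, ``Founding cryptography on oblivious transfer,'' in \emph{Proc. ACM
STOC}, 1988, pp.~20--31.

\bibitem{CK88}
C.~Cr\'epeau and J.~Kilian, ``Achieving oblivious transfer using weakened
security assumptions,'' in \emph{Proc. IEEE FOCS}, 1988, pp.~42--52.

\bibitem{CMW04}
C.~Cr\'epeau, K.~Morozov, and S.~Wolf, ``Efficient unconditional oblivious
transfer from almost any noisy channel,'' in \emph{SCN 2004}, LNCS 3352,
pp.~47--59.

\bibitem{NW08}
A.~Nascimento and A.~Winter, ``On the oblivious-transfer capacity of noisy
resources,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~6, pp.~2572--2581,
2008.

\bibitem{AC13}
R.~Ahlswede and I.~Csisz\'ar, ``On oblivious transfer capacity,'' in
\emph{Information Theory, Combinatorics, and Search Theory}, LNCS 7777, 2013,
pp.~145--166.

\bibitem{Kilian00}
J.~Kilian, ``More general completeness theorems for secure two-party
computation,'' in \emph{Proc. ACM STOC}, 2000, pp.~316--324.

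\bibitem{MPR12}
H.~Maji, M.~Prabhakaran, and M.~Rosulek, ``A unified characterization of
completeness and triviality for secure function evaluation,'' in
\emph{INDOCRYPT 2012}, LNCS 7668, pp.~40--59.

\bibitem{WIR14}
Y.~Wang, P.~Ishwar, and S.~Rane, ``An elementary completeness proof for secure
two-party computation primitives,'' arXiv:1402.4360, 2014.

\bibitem{SWY24}
S.~Suda, S.~Watanabe, and H.~Yamaguchi, ``An improved lower bound on oblivious
transfer capacity via interactive erasure emulation,'' arXiv:2401.14965, 2024.

\bibitem{WW08}
S.~Wolf and J.~Wullschleger, ``New monotones and lower bounds in unconditional
two-party computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~6,
pp.~2792--2797, 2008.

\bibitem{ZY98}
Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via
information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~4,
pp.~1440--1452, 1998.

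\bibitem{WL23}
J.~Wentworth and D.~Lorell, ``Natural latents: The math,'' AI Alignment Forum,
2023.

\bibitem{NPP20}
V.~Narayanan, M.~Prabhakaran, and V.~Prabhakaran, ``Zero-communication
reductions,'' in \emph{Proc. TCC}, 2020.

\bibitem{IKNZ23}
Y.~Ishai, M.~Kelkar, V.~Narayanan, and L.~Zafar, ``One-message secure
reductions: On the cost of converting correlations,'' Cryptology ePrint Archive,
Report 2023/1225.

\bibitem{Beaver95}
D.~Beaver, ``Precomputing oblivious transfer,'' in \emph{CRYPTO '95}, LNCS 963,
pp.~97--109.

\bibitem{WI09}
Y.~Wang and P.~Ishwar, ``Bootstrapped oblivious transfer and secure two-party
function computation,'' arXiv:0902.0822, 2009.

\bibitem{IKMOP13}
Y.~Ishai, E.~Kushilevitz, S.~Meldgaard, C.~Orlandi, and A.~Paskin-Cherniavsky,
``On the power of correlated randomness in secure computation,'' in
\emph{Proc. TCC}, 2013.

\bibitem{Goldreich04}
O.~Goldreich, \emph{Foundations of Cryptography, Volume II: Basic
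Applications}. Cambridge University Press, 2004.

\bibitem{Wyner75}
A.~Wyner, ``The common information of two dependent random variables,''
\emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, pp.~163--179, 1975.

\bibitem{AK74}
R.~Ahlswede and J.~K\"orner, ``On common information and related characteristics
of correlated information sources,'' in \emph{Proc. Prague Conf. on Information
Theory}, 1974.

\bibitem{Csirmaz23}
L.~Csirmaz, ``A short proof of the G\'acs-K\"orner theorem,'' arXiv:2306.14718,
2023.

\bibitem{PP14}
V.~Prabhakaran and M.~Prabhakaran, ``Assisted common information with an
application to secure two-party sampling,'' \emph{IEEE Trans. Inf. Theory},
vol.~60, no.~6, pp.~3413--3434, 2014.

\bibitem{WI11}
Y.~Wang and P.~Ishwar, ``On unconditionally secure multi-party sampling from
scratch,'' in \emph{Proc. IEEE ISIT}, 2011.

\end{thebibliography}

\end{document}
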